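# Pinpointing the Driver Nodes of a Branching Tree under the Conjunction Null Hypothesis, with False Discovery Rate Control and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

In a tree of hypotheses such as a microbial taxonomy, a *driver* is a highest node all of whose leaves are associated with a trait. Reporting a driver means rejecting the conjunction null hypothesis that at least one of its leaves is null. Standard tests of this hypothesis lose power as nodes grow, so Li, Hu and Satten replaced it with a weaker surrogate. We determine when the surrogate is unnecessary. We give bottom-up procedures that control the false discovery rate of the reported drivers under the conjunction null itself, in finite samples and on every tree, and we prove matching lower bounds on the signal they need. When nothing is assumed about non-null $p$-values, $s$ detectable drivers can be certified essentially if and only if their largest $p$-value stays below $1-1/s$. For Gaussian effects on drivers of $m$ leaves, among $n$ leaves in all, the sharp threshold is the larger of $\sqrt{2\log(n/sm)/m}$ and $\sqrt{2\log(sm)}-\sqrt{2\log s}$. When validity is required only for Gaussian scores, the threshold has four phases. In one of them, $m^3\ll s\log^2n$, the conjunction null can be rejected at exactly the signal strength needed to locate the nodes, which can be polynomially small.

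## 1 Introduction

Most procedures that control the false discovery rate (FDR) on a tree test the global null hypothesis that no leaf below a node is associated (Yekutieli, 2008; Bogomolov et al., 2021; Katsevich et al., 2023). A single associated species then makes its genus, family and phylum correct discoveries, although it says little about any of them.

Li, Hu and Satten (2019) asked instead for the highest taxa below which association is dense. They considered the conjunction null and its error rate, FDRc, but found the available test too weak. Their bottom-up procedure controls the false assignment rate (FAR), which satisfies FDR $\le$ FAR $\le$ FDRc. They observed in simulations that FDRc was also roughly controlled, and noted that they had no theory for this. The question left open is whether weak signals can be accumulated to pinpoint drivers with a guarantee under the conjunction null.

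Conjunction nulls also arise in replicability analysis (Benjamini and Heller, 2008). Power has been gained there by empirical Bayes modelling (Heller and Yekutieli, 2014), by filtering (Wang et al., 2022; Tran and Leung, 2025) and by estimating the composite type I error (Liu and Lin, 2026). That work concerns prespecified groups, usually small ones. At usual levels, the procedures of Wang et al. and of Liu and Lin reject only when every $p$-value in the group is at most $1/2$, as does the conjunction test of Li, Hu and Satten. Such a rule reports a node with $m$ independent $N(\varepsilon,1)$ scores with probability at most $\Phi(\varepsilon)^m$. It therefore needs $\varepsilon\ge(1-o(1))\sqrt{2\log m}$, whereas Stouffer's score finds the node when $\varepsilon$ is of order $\sqrt{\log n/m}$.

We show that the barrier $\sqrt{2\log m}$ is real for a single driver but not for a list of drivers. If a fraction $q$ of $s$ reported nodes are false, the list covers at least $qs$ null leaves. One pooled check, which we call an *audit*, can reveal their presence even when none of them can be located. We combine audits with a bottom-up pass that finds drivers of unknown number, size, level and effect, and we prove that the resulting signal requirements are optimal. We know of no earlier procedure with a finite-sample FDRc guarantee that pinpoints drivers whose leaf effects tend to zero.

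Several ingredients are borrowed. Counting large $p$-values follows Storey (2002), and hiding them during selection follows Lei and Fithian (2018) and Duan et al. (2020). We split Gaussian scores by adding noise, as in Rasines and Young (2023) and Leiner et al. (2025). We transfer bounds from reference sets as in Blanchard et al. (2020). Our lower bounds use the non-identifiability of a uniform component (Genovese and Wasserman, 2004) and the sparse mixture calculations of Ingster (1997) and Donoho and Jin (2004).

Section 2 describes the procedures and their error control. Section 3 gives the thresholds for pinpointing drivers, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methods

### 2.1 Preliminaries

The tree has $n\ge3$ leaves. We identify a node $v$ with the set of leaves below it and merge nodes that have the same leaf set, so there are at most $2n$ nodes. The nodes are partitioned into $L$ *levels*, such as depths or taxonomic ranks, each consisting of disjoint nodes. The tree may be incomplete. A *list* is a set of disjoint nodes, and $\bar x_v$ is the average of a vector $x$ over $v$.

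Leaf $i$ has a $p$-value $p_i\in(0,1)$ and a score $X_i=\Phi^{-1}(1-p_i)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. We consider two models, the second contained in the first.

* **(P)** Given the non-null $p$-values, the null $p$-values are independent and have nondecreasing densities, for example uniform ones. The non-null $p$-values are arbitrary.
* **(G)** The scores are independent $N(\mu_i,1)$ with arbitrary $\mu\in\mathbb R^n$. Leaf $i$ is null when $\mu_i\le0$.

A node is *false* if it contains a null leaf. A *driver* is a maximal node containing no null leaf. Let $D$ be the list of drivers and $s=|D|$. For a reported list $R$ with $V(R)$ false nodes, define
$$\mathrm{FDRc}=\mathbb E\,\frac{V(R)}{|R|\vee1},\qquad J(R)=\frac{|R\cap D|}{|R\cup D|}.$$
Li, Hu and Satten compute FDRc over all detected nodes. We compute it over the reported drivers alone, so that their descendants cannot dilute the errors. The Jaccard similarity $J$ gives no credit for reporting a parent or child of a driver. Fix $q\in(0,1)$, and call a procedure *valid* under a model if $\mathrm{FDRc}\le q$ throughout that model.

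### 2.2 The Bottom-Up Pass

Put $r=(\log n)^{1/4}$ and $\eta=r^{-1/2}$. For an input $x\in\mathbb R^n$, let $Z_u=\sqrt{|u|}\,\bar x_u$ be Stouffer's score at node $u$. Let $k\le n$ be a power of two, which serves as a guess at $s$. Call $u$ *significant* if
$$Z_u\ge t_u(k)=\sqrt{2\log_+\{n/(k|u|)\}}+r .$$
Working upward from the leaves, compute
$$M_u=\max\Big\{Z_u^2\,\mathbb I(u\text{ significant}),\ \sum_{u'\text{ child of }u}M_{u'}\Big\}.$$
Thus $M_u$ is the largest sum of squared scores over lists of significant nodes inside $u$. Call $u$ *detected* if it is significant and $(1+\eta)Z_u^2\ge M_u$. A detected node explains by itself nearly all the evidence below it.

Let $A_k$ be the list of detected nodes with no detected ancestor. The output $\mathcal A(x)$ is $A_k$ for the largest $k$ with $|A_k|\ge k$, and is empty if there is no such $k$. Our candidate drivers are $\widehat A=\mathcal A(X)$.

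### 2.3 Testing to Control FDRc: The $p$-Value Procedure

An audit produces a reference list $B$ and an upper confidence bound $U$ for $V(B)$. Let $K=\lceil\log_2n\rceil$. We run one audit for each $\kappa\in\{2^{-1},\ldots,2^{-K}\}$.

Leaf $i$ raises an *alarm* if $p_i>1-\kappa$. In that case let $\tilde p_i$ be a fresh uniform draw from $(0,1-\kappa)$, and otherwise let $\tilde p_i=p_i$. Set
$$x_i=\Phi^{-1}(1-\tilde p_i)-b_\kappa,\qquad b_\kappa=\phi\{\Phi^{-1}(\kappa)\}/(1-\kappa),$$
and
$$B=\{u\in\mathcal A(x):\bar x_u\ge1/\log n\},\qquad U=\frac{2\{N+\log(4K/q)\}}{\kappa},\tag{1}$$
where $N$ is the number of alarms among the leaves covered by $B$.

An audit *passes* if
$$U\le (q/2)\,|\widehat A\cap B|.\tag{2}$$
We report the largest list $R=\widehat A\cap B$ among the audits that pass. If none passes, we report nothing. The computation takes $O(n\log^2n)$ operations.

**Theorem 1.** *On every tree, the $p$-value procedure is valid under (P).*

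The proof is in Appendix A.1. It shows more: with probability at least $1-q/4$, every audit satisfies $V(A)\le U+|A\setminus B|$ for all lists $A$. The audits can therefore also be applied to drivers found by any other method.

### 2.4 Testing to Control FDRc: The $z$-Score Procedure

Under (G), a null leaf inside a node with positive mean also increases the spread of the scores in that node. To measure this, let $g(z)=z\Phi(z)+\phi(z)$. For $\tau\ge0$, $z\in\mathbb R$ and $a>0$, define
$$\Delta_\tau(z)=g(z-\tau)-g(-\tau)-z\Phi(-\tau),\qquad Q_\tau(m,a)=1+\frac{6m\Phi(-\tau)}{\Delta_\tau(a)^2}+\frac{6(1+\tau)}{\Delta_\tau(a)}.$$
Since $g''=\phi$, the function $\Delta_\tau$ is nonnegative, and it increases on $[0,\infty)$.

Let $\lambda_1,\lambda_2,\ldots$ be $\frac12,\frac14,\frac34,\frac18,\frac78,\ldots$. For each $j\le K$, put $\lambda=\lambda_j$ and $\alpha=q2^{-j-3}$. Draw $W\sim N(0,I_n)$ and form the independent vectors
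$$x=\sqrt\lambda\,X+\sqrt{1-\lambda}\,W,\qquad y=\sqrt{1-\lambda}\,X-\sqrt\lambda\,W .$$
We run two audits for each $j$. In the first, $A=\mathcal A(x)$. In the second, $A$ consists of the members of $\mathcal A(x)$ on its most frequent level.

For $v\in A$, let $a_v=(1-\eta)\sqrt{(1-\lambda)/\lambda}\;\bar x_v$, which is positive. Let $\tau_v$ be the smallest minimizer of $Q_\tau(|v|,a_v)$ over $\tau\ge0$, and let $Q_v$ be the minimum. With $\rho_i=(\bar y_v-y_i)/\sqrt{1-1/|v|}$, put
$$S_v=2\,\mathbb I(\bar y_v\le a_v)+\frac1{\Delta_{\tau_v}(a_v)}\sum_{i\in v}\{(\rho_i-\tau_v)_+-g(-\tau_v)\},\tag{3}$$
omitting the sum when $|v|=1$. The audit is
$$B=\{v\in A:Q_v\le\alpha q^2|A|/64\},\qquad U=2\sum_{v\in B}S_v+q|A|/4.\tag{4}$$
The $z$-score procedure applies rule (2) to the audits (1) and (4) together.

**Theorem 2.** *On every tree, the $z$-score procedure is valid under (G).*

The proof is in Appendix A.2. Neither theorem assumes that associated leaves are clustered or have similar effects.

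## 3 Accuracy in Pinpointing Driver Nodes

Let $n\to\infty$, with the tree and the drivers depending on $n$. Fix $\gamma,\delta\in(0,1/2]$. A procedure *pinpoints the drivers* if $J(R)\to1$ in probability.

Throughout this section the scores are independent, and null scores are $N(0,1)$. The scores in a driver $v$ are identically distributed with mean $\varepsilon_v>0$, and are sub-Gaussian with variance proxy at most $1/\gamma$. This covers the Beta and Gaussian-tailed alternatives of Li, Hu and Satten. The positive results use two further conditions.

* **(A1)** $L\le(\log n)^{1/\gamma}$, and at least a fraction $\gamma$ of the leaves of each strict ancestor of a driver are null.
* **(A2)** $s\ge(\log n)^2$, and $s|v|\le n^{1-\gamma}$ for every driver $v$.

The second part of (A1) separates a driver from its ancestors. Drivers may differ in level, size and effect, and the procedures know none of these. The effect needed merely to locate drivers of size $m$ is
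$$d(m)=\sqrt{2\log\{n/(sm)\}/m}.$$
This is the known multiple testing boundary for $s$ signals among $n/m$ Stouffer scores (see Abraham et al., 2024).

### 3.1 General Alternatives

Let $\Gamma=1-\max\{p_i:i\text{ non-null}\}$.

**Theorem 3.**

*(a) Assume (A1), (A2) and $\varepsilon_v\ge\max\{(1+\delta)d(|v|),\,2/\log n\}$ for all $v\in D$. If $s\Gamma/\log\log n\to\infty$ in probability, the $p$-value procedure pinpoints the drivers.*

*(b) Suppose the drivers have a common size and a common nonincreasing $p$-value density. If $s\Gamma\to0$ in probability, every procedure valid under (P) has $\limsup\mathbb EJ\le q$.*

The proof is in Appendix A.4. The usual conjunction test needs the largest $p$-value in a driver to be near zero. Theorem 3 shows that it only has to stay about $1/s$ away from one.

The proof of (b) also gives a finite-sample bound for the $\mathrm{Beta}(1/\beta,1)$ alternative with $\beta>1$. If all drivers have at least $m$ leaves, every procedure valid under (P) has $\mathbb EJ\le q+e^{-m/(2\beta)}$. For large drivers of this kind, a weaker criterion such as the FAR, or a narrower model, is unavoidable.

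### 3.2 Gaussian-Tailed Alternatives

From now on the scores in driver $v$ are $N(\varepsilon_v,1)$. Define
$$c_P(m)=\sqrt{2\log(sm)}-\sqrt{2\log s}.$$

**Theorem 4.**

*(a) Assume (A1) and (A2). If $\varepsilon_v\ge(1+\delta)\max\{d(|v|),c_P(|v|)\}$ for all $v\in D$, the $p$-value procedure pinpoints the drivers.*

*(b) On any tree and for any $s\ge1$, suppose that $\min_{v\in D}|v|\to\infty$ and $\varepsilon_v\le(1-\delta)c_P(|v|)$ for all $v\in D$. Then every procedure valid under (P) has $\limsup\mathbb EJ\le q$.*

*(c) On a complete tree with a fixed branching number, let $s$ and a node size $m$ satisfy (A2), and let $\varepsilon\le(1-\delta)d(m)$. For every procedure, there are placements of $s$ drivers of size $m$ and effect $\varepsilon$ that satisfy (A1) and give $\mathbb EJ\to0$.*

The proof is in Appendix A.5. Under (A2), $c_P(m)>d(m)$ forces $m\to\infty$. Hence $\max(d,c_P)$ is the sharp threshold for every driver size. Part (b) holds even for a procedure designed with the true drivers in mind. At $s=1$ it gives the barrier $\sqrt{2\log m}$.

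### 3.3 Validity under the Gaussian Model

Define
$$c_G(m)=\begin{cases}(m/s)^{1/4},&m\le s,\\ \sqrt{1+\log(m/s)},&s<m\le s^3,\\ c_P(m),&m>s^3.\end{cases}$$
The last two branches are the Ingster–Donoho–Jin boundary for detecting $s$ null leaves hidden among $sm$ associated ones.

**Theorem 5.**

*(a) Assume (A1) and (A2). If $\varepsilon_v/\max\{d(|v|),c_G(|v|)\}\to\infty$ uniformly over $v\in D$, the $z$-score procedure pinpoints the drivers.*

*(b) Assume (A1) and (A2), and let the drivers lie on one unknown level, with $\varepsilon_v\ge(1+\delta)d(|v|)$. The $z$-score procedure pinpoints the drivers if, uniformly over $v\in D$, either (i) $\varepsilon_v/c_G(|v|)\to\infty$, or (ii) $|v|/s\to\infty$ and $\varepsilon_v\ge(1+\delta)c_G(|v|)$.*

*(c) On any tree, let the drivers have common size $m\to\infty$ and common effect $\varepsilon$. Suppose that either $m=O(s)$ and $\varepsilon/c_G(m)\to0$, or $m/s\to\infty$ and $\varepsilon\le(1-\delta)c_G(m)$. Then every procedure valid under (G) has $\limsup\mathbb EJ\le q$.*

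The proof is in Appendix A.6. Together with Theorem 4(c), it identifies $\max(d,c_G)$ as the threshold under (G). When $m^3=o(s\log^2n)$ we have $c_G=o(d)$. Control under the conjunction null then costs nothing, even in the leading constant.

Table 1 displays the four phases. In every row, a rule that needs all $p$-values to be at most $1/2$ requires $\varepsilon\ge(1-o(1))\sqrt{2b\log n}$.

**Table 1.** Critical effect for $s=n^a$ drivers of size $m=n^b$ on one level, where $a,b>0$ and $a+b<1$.

| Range | Valid under (P) | Valid under (G) |
|---|---|---|
| $b\le a/3$ | $(\sqrt{a+b}-\sqrt a)\sqrt{2\log n}$ | $n^{-b/2}\sqrt{2(1-a-b)\log n}$ |
| $a/3<b\le a$ | as above | of order $n^{-(a-b)/4}$ |
| $a<b\le3a$ | as above | $\sqrt{(b-a)\log n}$ |
| $b>3a$ | as above | same as under (P) |

## 4 Discussion

Pinpointing drivers requires both locating them and certifying that they contain no null leaves. Larger drivers are easier to locate and harder to certify. The certification can be shared across the list, so it becomes easier as drivers become more numerous.

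The error guarantees hold in finite samples, but the power results are asymptotic. We chose $r$, $\eta$ and the constants for ease of proof and have not studied performance on small trees. Theorems 1 and 2 remain true if $\mathcal A$ is replaced by any rule that returns a list of nodes with positive averages, which leaves room for tuning.

The power under (G) relies on equal effects within each driver and on a known noise variance. All results need independent null leaves. Two gaps also remain. Theorem 3 leaves a factor $\log\log n$ between its two parts. Under (G), drivers on mixed levels are handled at the optimal rate, but we have not obtained the sharp constant for them.

## Appendix

### A.1 Proof of Theorem 1

Fix $\kappa$, and condition on the non-null $p$-values and on all $\tilde p_i$. This fixes $B$, and the alarms at null leaves remain independent.

Consider a null leaf with density $f$, and let $\pi=\int_{1-\kappa}^1f$. Monotonicity gives $\pi\ge\kappa f(\tilde p_i)$. Its conditional alarm probability is therefore
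$$\frac{\pi}{\pi+(1-\kappa)f(\tilde p_i)}\ge\kappa .$$
The nodes of $B$ are disjoint, so they cover at least $V(B)$ null leaves. Hence, conditionally,
$$\mathbb Ee^{-N}\le\{1-(1-e^{-1})\kappa\}^{V(B)}\le e^{-\kappa V(B)/2}.$$
Markov's inequality gives $\Pr\{V(B)>U\}\le q/(4K)$.

With probability at least $1-q/4$, all $K$ bounds hold. On that event (2) gives $V(R)\le q|R|/2$. Thus $\mathrm{FDRc}\le q/2+q/4$. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *Under (G), $e_v=\mathbb E(S_v\mid x)$ satisfies $e_v\ge\mathbb I(v\text{ false})$ and $\mathrm{Var}(S_v\mid x)\le Q_v(1+e_v)$. If $\mu$ is constant on $v$, then $e_v=2\Pr(\bar y_v\le a_v\mid x)$.*

*Proof.* Condition on $x$, and write $m,a,\tau,\Delta$ for $|v|,a_v,\tau_v,\Delta_{\tau_v}$. The case $m=1$ is immediate, so let $m\ge2$.

We have $\rho_i\sim N(z_i,1)$ with $\sum_iz_i=0$, and $\mathbb E(\rho_i-\tau)_+=g(z_i-\tau)$. The sum $T$ in (3) therefore has mean $\sum_i\Delta(z_i)\ge0$. This mean vanishes when $\mu$ is constant on $v$.

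Suppose $v$ is false. If $\mathbb E\bar y_v\le a$, the first term of (3) has mean at least one. Otherwise a null leaf has $z_i\ge a$, and so $\mathbb ET\ge\Delta(a)$. In both cases $e_v\ge1$.

For the variance, we first show that for all real $z$,
$$\Phi(z-\tau)\le3\Phi(-\tau)+3(1+\tau)\Delta(z).\tag{5}$$
Let $b=1/(1+\tau)$. On $[-\tau,\infty)$ we have $\phi/\Phi\le1+\tau$, so $\Phi$ grows there by a factor of at most $e$ over any interval of length $b$. This proves (5) for $z\le b$. For $z>b$, it follows from
$$\Delta(z)=\int_0^z\{\Phi(t-\tau)-\Phi(-\tau)\}\,dt\ge b\{e^{-1}\Phi(z-\tau)-\Phi(-\tau)\}.$$

The linear map $y\mapsto\rho$ has squared operator norm at most $2$. The Gaussian Poincaré inequality, $\mathrm{Var}\,T\le\mathbb E\|\nabla T\|^2$, now gives
$$\mathrm{Var}\,T\le2\sum_i\Phi(z_i-\tau)\le6m\Phi(-\tau)+6(1+\tau)\,\mathbb ET .$$
The first term of (3) is independent of $T$ and has variance at most one. Since $\mathbb ET\le\Delta(a)e_v$, the variance bound follows. ∎

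*Proof of Theorem 2.* Fix an audit (4) and condition on $x$. Put $S=\sum_{v\in B}S_v$ and $e_B=\sum_{v\in B}e_v\ge V(B)$. The $S_v$ are independent, so
$$\mathrm{Var}\,S\le\alpha(q/8)^2|A|(|A|+e_B).$$
By Chebyshev's inequality, $e_B\le S+(q/8)(|A|+e_B)$ with probability at least $1-\alpha$. This implies $V(B)\le e_B\le U$.

The values of $\alpha$ over all audits (4) sum to at most $q/4$. By Appendix A.1, the bounds of both kinds hold together with probability at least $1-q/2$. Rule (2) then gives $\mathrm{FDRc}\le q$. ∎

### A.3 Accuracy of the Bottom-Up Pass

We write $\nu$ for any deterministic sequence that is $O\{(\log n)^{-C}\}$ for every $C$. It may change from line to line and is uniform over nodes and over $k$. It absorbs powers of $\log n$, and hence powers of $L$. Put $h=\eta/10$.

**Lemma 2.** *Assume (A1) and (A2). Let the $x_i$ be independent, with mean $\varepsilon_v\ge(1+\delta)d(|v|)$ on each $v\in D$ and mean zero elsewhere. Suppose they are sub-Gaussian with bounded variance proxy, and with proxy at most $1$ wherever the mean is below $1/\log n$. With probability tending to one, $A=\mathcal A(x)$ has the following properties.*

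1. *$|D\setminus A|+\sum_{u\in A\setminus D}Z_u^2\le\nu s$. In particular, $|A\triangle D|\le\nu s$.*
2. *All but $\nu s$ drivers satisfy $|\bar x_v-\varepsilon_v|\le h\varepsilon_v$.*
3. *If $\min_{v\in D}|v|\varepsilon_v^2/\log n\to\infty$, then $A$ contains no strict ancestor of a driver.*

*Proof.* Let $\theta_u=\mathbb EZ_u$ and $\xi_u=Z_u-\theta_u$. Every driver has $\theta_v^2\ge2\gamma\log n$, so
$$\theta_v^2\Pr(|\xi_v|>h\theta_v)\le\nu.\tag{6}$$
Property 2 follows by Markov's inequality.

Fix $k\ge s/4$. For large $n$, every driver has $(1-h)\theta_v\ge t_v(k)$, so it is significant whenever $\xi_v\ge-h\theta_v$. We claim that
$$\mathbb E\Big\{|D\setminus A_k|+\sum_{u\in A_k\setminus D}Z_u^2\Big\}\le\nu k.\tag{7}$$

Every node is entirely null, contained in a driver, or a strict ancestor of a driver. For nodes of the first two kinds, let
$$Y_u=Z_u^2\,\mathbb I\{Z_u\ge t_u(k),\ Z_u>(1+h)\theta_u\},$$
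and call $u$ *light* if $\theta_u<1/\log n$. A light node has variance proxy at most $1$. Integrating its tail gives
$$\mathbb EY_u\le Ct_u(k)^2e^{-\{t_u(k)-1\}^2/2}\le\nu k|u|/n.\tag{8}$$
For the other nodes, $Y_u>0$ implies $\xi_u\ge hZ_u/2\ge hr/2$. Since $h^2r^2=r/100$ and $\theta_u\ge1/\log n$,
$$\mathbb EY_u+\mathbb EY_u^2\le\nu\theta_u^2.\tag{9}$$

*Entirely null nodes.* We have $\sum_u|u|\le nL$. By (8), these nodes contribute at most $\nu k$ to (7).

*Nodes inside a driver $v$.* Write $\theta=\theta_v$. Let $Y'$ and $Y''$ be the sums of $Y_u$ over the light and the remaining nodes $u\subseteq v$. Within a level the $Y_u$ are independent, and the $\theta_u^2$ sum to at most $\theta^2$. Thus (8) and (9) give
$$\mathbb EY'\le\nu k|v|/n,\qquad\mathbb EY''\le\nu\theta^2,\qquad\mathrm{Var}\,Y''\le\nu\theta^2 .$$
Moreover $M_v\le(1+h)^2\theta^2+Y'+Y''$. For small $h$ we have $(1+h)^2+2h\le(1+10h)(1-h)^2$. So $v$ is detected whenever $\xi_v\ge-h\theta$ and $Y',Y''\le h\theta^2$. Consequently,
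$$(1+M_v)\,\mathbb I(v\text{ undetected})\le\frac5h\big\{\theta^2\,\mathbb I(\xi_v<-h\theta)+Y'+Y''\,\mathbb I(Y''>h\theta^2)\big\}.$$
Since $\mathbb EY''\le h\theta^2/2$, the last term in braces is at most $4(Y''-\mathbb EY'')^2/(h\theta^2)$. The right side therefore has mean at most $\nu+\nu k|v|/n$, and these means sum over $D$ to at most $\nu k$.

Members of $A_k$ strictly inside $v$ occur only when $v$ is undetected, and their squared scores sum to at most $M_v$. We have thus accounted for these members and for the undetected drivers.

*Strict ancestors $w$.* Let $w$ contain $j_w$ drivers. Summing over them, put
$$\Theta^2=\sum_v\theta_v^2,\qquad\Xi=\sum_v\theta_v^2\,\mathbb I(\xi_v<-h\theta_v).$$
Then $j_w\le\Theta^2$, and $\mathbb E\Xi\le\nu j_w$ by (6). The Cauchy–Schwarz inequality and (A1) give $\theta_w\le\sqrt{1-\gamma}\,\Theta$.

If $\Xi\le h\Theta^2$ and $\xi_w\le h\Theta$, then $M_w\ge(1-h)^3\Theta^2$ and $Z_w\le(\sqrt{1-\gamma}+h)\Theta$. For large $n$, $w$ is then undetected. Hence
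$$(j_w+Z_w^2)\,\mathbb I(w\text{ detected})\le5\,\Xi/h+5(\xi_w/h)^2\,\mathbb I(\xi_w>h\Theta).$$
The right side has mean at most $\nu j_w$, and $\sum_wj_w\le sL$. This accounts for the ancestors in $A_k$ and for the drivers beneath them, and proves (7).

Apply Markov's inequality to (7) for each of the $O(\log n)$ values $k\ge s/4$. With probability tending to one, the quantity in braces is at most $\nu k$ for all of them. Significant nodes have $Z_u\ge1$, so $\big||A_k|-s\big|\le\nu k$. It follows that $|A_k|\ge k$ for the power of two in $[s/4,s/2)$, and that $|A_k|<k$ for $k>2s$. The selected $k$ therefore lies in $[s/4,2s]$, which proves property 1.

Finally, $\max_u|\xi_u|=O(\sqrt{\log n})$ with probability tending to one. Under the hypothesis of property 3, all drivers are then significant. Every strict ancestor has $M_w\ge(1-o(1))\Theta^2$ and $Z_w\le(\sqrt{1-\gamma}+o(1))\Theta$, so none is detected. ∎

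The reported list is contained in $\widehat A$ and is the largest that passes. So when Lemma 2 applies to $X$, pinpointing follows once we find one audit that, with probability tending to one, passes and has $|\widehat A\cap B|=(1+o(1))s$.

### A.4 Proof of Theorem 3

*Part (a).* Lemma 2 applies to $X$. By the hypothesis on $\Gamma$, we can choose a deterministic $\kappa$ in the grid with
$$s\kappa/\log\log n\to\infty,\qquad s\kappa\le(\log\log n)^2,\qquad\Pr(\Gamma\ge\kappa)\to1 .$$
Condition on $\Gamma\ge\kappa$, the event that no non-null leaf raises an alarm. This is a product event, so the masked scores $x_i$ remain independent.

At a null leaf, $x_i$ is a centered truncated standard normal variable. Each of its exponential tilts is again a truncated normal, with variance at most one. It therefore has variance proxy at most $1$.

At a leaf of driver $v$, we have conditioned on an upper tail event of probability at least $1/2$. This does not lower the mean, and it leaves the variance proxy bounded. By (A2), $b_\kappa=O\{\kappa\sqrt{\log(1/\kappa)}\}=o(1/\log n)$. The common mean of the $x_i$ on $v$ is thus at least $(1-o(1))\varepsilon_v$, and Lemma 2 applies to $x$ with $\delta/2$ in place of $\delta$.

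Properties 1 and 2 show that $B$ contains all but $o(s)$ drivers, so $|\widehat A\cap B|=(1+o(1))s$. Each $u\in B$ has $|u|=Z_u^2/\bar x_u^2\le Z_u^2\log^2n$. By property 1, $B$ covers at most $\nu s$ null leaves. Given $x$, each of them raises an alarm with probability $\kappa$, and $\nu s\kappa\to0$. With probability tending to one, $N=0$ and $U=O(\log\log n)/\kappa=o(s)$. The audit passes.

For part (b) we need a reduction.

**Lemma 3.** *Let the data have law $P$ with drivers $D$. Let $\bar P$ be a mixture of laws in a model, under which each $v\in D$ contains a null leaf with probability at least $1-\zeta$. Every procedure valid under that model has $\mathbb E_PJ\le q+\zeta+\mathrm{TV}(P,\bar P)$.*

*Proof.* Keep $D$ fixed in the definition of $J$. Under each component of the mixture,
$$J(R)\le\frac{V(R)}{|R|\vee1}+\frac{\#\{v\in D:v\text{ has no null leaf}\}}{s}.$$
Averaging gives $\mathbb E_{\bar P}J\le q+\zeta$. The claim follows because $0\le J\le1$. ∎

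Let $f_v$ be the $p$-value density in driver $v$. Take $\pi_v\in(0,1)$ and put $C_v=\int\max(f_v,\pi_v)\le2$. Independently make each leaf of $v$ a uniform null with probability $\pi_v/C_v$. Otherwise give it the density proportional to $(f_v-\pi_v)_+$. Every resulting law belongs to (P).

The marginal density at such a leaf is $\max(f_v,\pi_v)/C_v\ge f_v/C_v$. Its total variation distance from $f_v$ is therefore at most $C_v-1\le\pi_v\,\mathrm{Leb}\{f_v<\pi_v\}$, where Leb is Lebesgue measure. Lemma 3 yields
$$\mathbb EJ\le q+\max_{v\in D}e^{-\pi_v|v|/2}+\sum_{v\in D}\pi_v|v|\,\mathrm{Leb}\{f_v<\pi_v\}.\tag{10}$$
The $\mathrm{Beta}(1/\beta,1)$ density is at least $1/\beta$, so taking $\pi_v=1/\beta$ gives the bound in Section 3.1.

*Part (b).* Let $m$ and $f$ be the common size and density. Choose $\kappa=o(1/s)$ with $\Pr(\Gamma<\kappa)\ge1/2$. A union bound and monotonicity give
$$\frac1{2sm\kappa}\le\frac1\kappa\int_{1-\kappa}^1f\le\min\{1,f(1-\kappa)\}.$$
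For fixed $\omega$ and large $n$, it follows that $\pi=\omega/m<1$ and $\mathrm{Leb}\{f<\pi\}\le\kappa$. By (10), $\mathbb EJ\le q+e^{-\omega/2}+\omega s\kappa$. Let $n\to\infty$ and then $\omega\to\infty$. ∎

### A.5 Proof of Theorem 4

We use the following facts about $c=c_P(m)$:
$$c\sqrt{2\log s}+c^2/2=\log m,\qquad\frac{\log m}{\sqrt{2\log n}}\le c\le\sqrt{2\log m}.\tag{11}$$

*Part (a).* We verify the hypotheses of Theorem 3(a). The bound $\varepsilon_v\ge2/\log n$ follows from (11) when $|v|\ge2$, and from $d(1)\to\infty$ when $|v|=1$.

Put $\kappa=(\log\log n)^2/s$ and $t=-\Phi^{-1}(\kappa)=(1-o(1))\sqrt{2\log s}$. Then
$$\Pr(\Gamma<\kappa)\le\sum_{v\in D}|v|\,\Phi(-t-\varepsilon_v)\le\kappa\sum_{v\in D}|v|\,e^{-t\varepsilon_v-\varepsilon_v^2/2}.$$
By (11), each term of the last sum is at most $|v|^{-\delta/2}$. Since $\varepsilon_v\ge d(|v|)$, it is also at most $|v|e^{-\gamma\log n/|v|}$. Use the first bound when $|v|>\sqrt{\log n}$ and the second otherwise. This gives $\Pr(\Gamma<\kappa)\le s\kappa(\log n)^{-\delta/4}\to0$, as required.

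*Part (b).* Apply (10) with $\pi_v=\omega/m$, where $m=|v|$ and $\omega$ is fixed. Here
$$\mathrm{Leb}\{f_v<\pi_v\}=\Phi\{\varepsilon_v/2-\log(1/\pi_v)/\varepsilon_v\}.$$
For large $n$, $\log(1/\pi_v)\ge(1-\delta^2)\log m$. By (11),
$$\frac{\log(1/\pi_v)}{\varepsilon_v}-\frac{\varepsilon_v}2\ge\frac{(1+\delta)\log m}{c}-\frac c2\ge\sqrt{2\log s}+\delta\sqrt{(\log m)/2}.$$
The measure is thus at most $s^{-1}m^{-\delta^2/4}$, and the sum in (10) tends to zero. Let $\omega\to\infty$.

*Part (c).* Take $s$ nodes at the smallest depth that has at least $s$ nodes. Each contains $M\asymp n/(sm)$ candidate nodes of size $m$. Place one driver uniformly and independently in each. At least half the leaves of every strict ancestor of a driver are then null, so (A1) holds.

Within each of the $s$ nodes, the posterior probability $\varpi_u$ that candidate $u$ is the driver is proportional to $\exp(\varepsilon\sqrt m\,Z_u)$. With probability tending to one, the true driver has a score below $(1-\delta/2)\sqrt{2\log M}$, while a diverging number of null candidates exceed that value. Hence $\varpi_{\rm driver}\to0$ in probability.

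Fix $a>0$. Given the data, the expected fraction of $R$ made up of true drivers with $\varpi_u\le a$ is at most $a$. Averaging over placements, $\mathbb EJ\le a+\Pr(\varpi_{\rm driver}>a)$. The average of $\mathbb EJ$ therefore tends to zero, and some placement does no better than the average. ∎

### A.6 Proof of Theorem 5

**Lemma 4.** *Let $s\ge(\log n)^2$ and $sm\le n$. Suppose that either $a/c_G(m)\to\infty$, or $m/s\to\infty$ and $a\ge(1+\delta)c_G(m)$. Then $\min_\tau Q_\tau(m,a)=o(s)$.*

*Proof.* The function $Q_\tau$ decreases in $a$, so we may lower $a$. Since $\Delta_\tau(a)=\int_0^a(a-z)\phi(z-\tau)\,dz$,
$$\Delta_0(a)\ge\tfrac12\phi(1)\min(a^2,a),\qquad\Delta_\tau(a)\ge\tfrac12\phi(\tau-a+1)\quad\text{for }1\le a\le\tau.$$
Write $c=c_G(m)$. By passing to subsequences, it suffices to treat three cases.

If $m=O(s)$, take $\tau=0$. Then $\Delta_0(a)/\sqrt{m/s}\to\infty$, which gives the claim.

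If $m/s\to\infty$ and $m\le s^3$, take $\tau=2c$ and $a=(1+\delta)c$. For large $n$, $\Delta_\tau(a)\ge e^{-(1-\delta)c^2/2}$. We also have $m\Phi(-\tau)\le se^{-c^2}$ and $e^{c^2/2}\le2s$. Hence
$$Q_\tau\le1+6se^{-\delta c^2}+12(1+2c)se^{-\delta c^2/2}=o(s).$$

If $m>s^3$, put $u=\sqrt{2\log s}\le c$. Take $\tau=c+u$ and $a=\min\{(1+\delta)c,\tau\}$, so that $m\Phi(-\tau)\le1/s$. If $\delta c\ge u$, then $a=\tau$ and $Q_\tau=O(\sqrt{\log n})=o(s)$. Otherwise $\tau=O(u)$ and $\tau-a\le(1-\delta)u$. Then $\Delta_\tau(a)\ge s^{-1+\delta}$ for large $n$, and $Q_\tau=O(us^{1-\delta})=o(s)$. ∎

*Parts (a) and (b).* We choose a fixed $\lambda$ from the sequence in Section 2.4, so that $\alpha$ is constant.

* In (a), take $\lambda=1/2$ and the first audit.
* In (b)(i), take $\lambda$ with $\sqrt\lambda\,(1+\delta)\ge1+\delta/2$ and the second audit.
* In (b)(ii), take $\lambda$ with $\sqrt{1-\lambda}\,(1+\delta)\ge1+\delta/2$ and the second audit. Here $\varepsilon_v\to\infty$ and $d(|v|)\to0$ uniformly.

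In each case Lemma 2 applies to both $X$ and $x$. With probability tending to one, the audited list satisfies $|A\triangle D|=o(s)$ and contains no strict ancestor of a driver. In (a), the last statement is property 3. In (b), it holds because the most frequent level is that of the drivers. So $\mu$ is constant on every $v\in A$, and Lemma 1 gives $e_v=2\Pr(\bar y_v\le a_v\mid x)\le2$.

By property 2, all but $o(s)$ members of $A$ are drivers satisfying
$$1-2\eta\le\frac{a_v}{\sqrt{1-\lambda}\,\varepsilon_v}\le1-\eta/2 .$$
For these, Lemma 4 gives $Q_v=o(s)$ uniformly, so they belong to $B$. They also satisfy
$$e_v\le2\Phi\{-\eta\varepsilon_v\sqrt{(1-\lambda)|v|}/2\}=o(1).$$
The other $o(s)$ members of $B$ have $e_v\le2$, and $Q_v=O(s)$ by (4).

Given $x$, the sum $\sum_{v\in B}S_v$ therefore has mean $o(s)$ and variance $o(s^2)$. In probability, $U/s\to q/4$ and $|\widehat A\cap B|/s\to1$. The audit passes.

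*Part (c).* Fix $\omega$, and independently set the mean of each driver leaf to zero with probability $\pi=\omega/m$. A driver then contains a null leaf with probability at least $1-e^{-\omega}$. The means of the remaining leaves are specified below.

Let $H^2$ be the squared Hellinger distance between the resulting marginal law of a score and $N(\varepsilon,1)$. The total variation distance in Lemma 3 is at most $(smH^2)^{1/2}$. It suffices to show that $smH^2\to0$ and then let $\omega\to\infty$.

Suppose first that $m\le s^3$. Give the remaining leaves mean $\varepsilon/(1-\pi)$. For large $n$, the deviation $\vartheta$ of a leaf's mean from $\varepsilon$ satisfies $\mathbb E\vartheta=0$, $|\vartheta|\le\varepsilon$ and $\mathbb E\vartheta^2\le2\pi\varepsilon^2$. With $\vartheta'$ an independent copy,
$$H^2\le\chi^2=\mathbb Ee^{\vartheta\vartheta'}-1\le2\pi^2\varepsilon^4e^{\varepsilon^2}.$$
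Thus $smH^2\le2\omega^2(s/m)\varepsilon^4e^{\varepsilon^2}$, which tends to zero under either hypothesis.

Now suppose that $m>s^3$. Leave the remaining means at $\varepsilon$. Put $\tau=\sqrt{2\log(sm)}$ and $c=c_P(m)\ge\tau/2$. The likelihood ratio is $1+\pi(\Lambda-1)$, where $\Lambda=e^{\varepsilon Z-\varepsilon^2/2}$ and $Z$ is standard normal. Use $(\sqrt{1+z}-1)^2\le\min(z^2,|z|)$ and split at $Z=\tau$ to obtain
$$H^2\le\pi^2+\pi^2e^{\varepsilon^2}\Phi(\tau-2\varepsilon)+\pi\Phi(\varepsilon-\tau).$$
Let $\psi(z)=z^2-(2z-\tau)_+^2/2$, so that $e^{\varepsilon^2}\Phi(\tau-2\varepsilon)\le e^{\psi(\varepsilon)}$. We have $\psi(c)=\log(m/s)$, and $\psi'(z)\ge2\min(z,c-z)$ on $[0,c]$. Hence $\psi(\varepsilon)\le\log(m/s)-\delta^2c^2$. Also $\tau-\varepsilon\ge\sqrt{2\log s}+\delta c$. Therefore
$$smH^2\le\omega^2s/m+\omega^2e^{-\delta^2c^2}+\omega e^{-\delta^2c^2/2}\to0 .\qquad∎$$
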